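# A recursive trust-region method in infinity norm with optimal dimension-free complexity for smooth unconstrained and convex bound-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trust-region method is described whose step is computed by a recursion on nested boxes, using function values and gradients only. Derivatives are measured in the norms induced by the infinity norm, and no constant depends on the number of variables. For unconstrained nonconvex functions that are bounded below and have Lipschitz first and third derivatives, the method reduces the $\ell_1$ norm of the gradient below $\epsilon$ in $O(\epsilon^{-5/3})$ evaluations, without knowing the Lipschitz constants. For convex functions with Lipschitz gradient and Hessian on a bounded box, the same step reduces the usual criticality measure below $\epsilon$ in $O(\epsilon^{-1/2})$ evaluations. Both orders are optimal among dimension-free bounds for deterministic first-order methods. For nonconvex problems with bounds we obtain only $O(\epsilon^{-2})$, with a constant that improves when negative curvature is small.

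**Keywords:** Recursive methods, trust regions, infinity norm, evaluation complexity, mesh independence.

## 1 Introduction

When a nonlinear optimization problem arises from a discretization, one would like the number of evaluations needed to solve it to stay bounded as the mesh is refined. Whether it does depends on the norm in which the algorithm works. Gratton, Mouffe, Toint and Weber-Mendonça (2007) argued for the infinity norm and built their recursive trust-region algorithm RMTR$_\infty$ on it. They bounded the number of its successful Taylor iterations by $O(\epsilon^{-2})$, where $\epsilon$ is the tolerance on a criticality measure that equals the $\ell_1$ norm of the gradient when there are no bounds. They also discussed the mesh independence of this bound, although the dimension still enters it through their constants $\kappa_2$ and $\kappa_3$.

The natural way to remove the dimension is to measure the derivatives of the objective in the norms induced by the infinity norm. For coefficient identification and design problems these norms are bounded independently of the mesh (see Section 3). We therefore ask: *what is the best dimension-free complexity of finding critical points of smooth functions in this geometry?*

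The Euclidean version of this question is well understood. Carmon, Duchi, Hinder and Sidford (2017, 2018) showed that, up to a logarithm, $O(\epsilon^{-7/4})$ evaluations suffice if the gradient and Hessian are Lipschitz, and $O(\epsilon^{-5/3})$ if the third derivative is Lipschitz too. Zhou (2026) proved that both exponents are optimal for deterministic methods and that further smoothness does not improve $5/3$. These upper bounds rest on an inner product, and converting them by equivalence of norms introduces powers of the dimension.

The difficulty is genuine. Guzmán and Nemirovski (2015) proved that convex functions whose gradient is merely Lipschitz in the infinity norm admit essentially no acceleration. The accelerated methods of Ene, Nguyen and Vladu (2021) and of Xie, Wang, Wu and Li (2025) assume that a single diagonal matrix dominates all Hessians, which can again cost a power of the dimension. Gratton and Toint (2023) obtain fast rates in general norms, but by evaluating higher derivatives.

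Our main result, Theorem 4.8, is that $O(\epsilon^{-5/3})$ function and gradient evaluations suffice in the infinity norm for unconstrained problems with Lipschitz first and third derivatives. The bound contains neither the dimension nor a logarithm, and its order is optimal for deterministic methods. The same step computation gives the optimal order $\epsilon^{-1/2}$ for the criticality of convex problems with Lipschitz gradient and Hessian on a bounded box. We do not obtain the exponent $5/3$ for nonconvex problems with bounds.

Several ingredients come from earlier work.

- Each level of our recursion intersects its own trust region with those it inherits, as RMTR$_\infty$ does. Our levels, however, are radii rather than meshes. Their role is similar to that of the accumulated quadratic regularization of Allen-Zhu (2018) and Lan, Ouyang and Zhang (2023).
- Within a level we use the coordinate step sizes of Duchi, Hazan and Singer (2011) and the optimistic steps of Rakhlin and Sridharan (2013). Lemma 4.1 is a standard estimate for this combination.
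- The averaging of these steps follows Cutkosky (2019), Kavis, Levy, Bach and Cevher (2019) and Joulani, Raj, György and Szepesvári (2020).
- Running a convex method on a nonconvex function, and exploiting a failure of convexity on both sides of a line, is the idea of Carmon et al. (2017).

The contribution of this paper is to show that nested boxes turn approximate minimization into criticality with no loss in the dimension, and that this requires convexity only along a short, explicit list of lines.

Section 2 states the problem and the algorithms, and Section 3 gives two motivating examples. The analysis is in Section 4, and open questions are in Section 5.

## 2 The problem and algorithm

We consider the problem

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where the bounds may be infinite and $f\ge f_{\rm low}$ on $\mathcal F$. We write $\|\cdot\|$ for the infinity norm and $[x]_i$ for the $i$-th component of $x$. As in Gratton et al. (2007) and Conn, Gould and Toint (2000), criticality is measured by

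$$\chi(x)=\max\{-\langle\nabla f(x),d\rangle\mid x+d\in\mathcal F,\ \|d\|\le1\}.\tag{2.2}$$

Thus $\chi(x)=\|\nabla f(x)\|_1$ if $\mathcal F=\mathbb R^n$. An *evaluation* is the computation of $f$ or of $\nabla f$ at one point.

The step from $x\in\mathcal F$ depends on a radius $\Delta$ and a depth $r\ge0$. Level $j$ works in a box $\mathcal W_j$ whose sides have length at most $2\rho_j$. For $p\in\mathcal W_j$, $g\in\mathbb R^n$ and a vector $\beta\ge0$, let

$$P_j(p,g,\beta)\in\operatorname*{argmin}_{z\in\mathcal W_j}\Big\{\langle g,z\rangle+\frac1{4\rho_j}\sum_{i=1}^n[\beta]_i[z-p]_i^2\Big\}.\tag{2.3}$$

This amounts to $n$ one-dimensional minimizations, with ties broken by any fixed rule.

> **Algorithm 2.1: STEP$(x,\Delta,r)$**
>
> **Step 0: Initialization.** Set $T=2^r$, $c_0=x$, $\mathcal W_{-1}=\mathcal F$ and $j=0$.
>
> **Step 1: Working set.** Set $\rho_j=16^{-j}\Delta$, $T_j=2^{-j}T$ and
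> $$\mathcal B_j=\{y\mid\|y-c_j\|\le\rho_j\},\qquad\mathcal W_j=\mathcal W_{j-1}\cap\mathcal B_j.$$
> If $j=r$, go to Step 4.
>
> **Step 2: Minimization sequence.** Set $x_{j,0}=p_0=c_j$, $g_0=\nabla f(c_j)$, $\beta_0=0$ and $K_j=63T_j$. For $t=1,\dots,K_j$, compute
> $$z_t=P_j(p_{t-1},g_{t-1},\beta_{t-1}),\qquad x_{j,t}=x_{j,t-1}+\frac{z_t-x_{j,t-1}}{T_j+t},$$
> $$g_t=\nabla f(x_{j,t}),\qquad\gamma_t=g_t-g_{t-1},\qquad[\beta_t]_i=\sqrt{[\beta_{t-1}]_i^2+[\gamma_t]_i^2},$$
> $$p_t=P_j(p_{t-1},g_t,\beta_t).$$
>
> **Step 3: Recursion.** Let $c_{j+1}$ be whichever of $c_j$ and $x_{j,K_j}$ has the smaller value of $f$. Increase $j$ by one and go to Step 1.
>
> **Step 4: Linear step.** Return a minimizer $v$ of $\langle\nabla f(c_r),\cdot\rangle$ on $\mathcal W_r$, together with $\nabla f(v)$.

With the minimization sequence at level $j$ we associate the vectors

$$[w_t]_i=\frac{[\gamma_t]_i}{[\beta_{K_j}]_i},\qquad d_{j,t}=z_t-x_{j,t}-4\rho_jw_t\qquad(t=1,\dots,K_j),\tag{2.4}$$

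where $0/0=0$. They satisfy

$$\sum_t[w_t]_i^2\le1\ \text{ for all } i,\qquad\|d_{j,t}\|\le6\rho_j.\tag{2.5}$$

In the unconstrained case we also test $f$ at further points. The *probes* of a call to STEP are the points $a\pm4\Delta\,d/\|d\|$, where $(a,d)$ runs over those of the pairs

$$(x_{j,t},\,v-x_{j,t}),\qquad(v,\,c_j-v),\qquad(c_j,\,d_{j,t})\tag{2.6}$$

for which $d\ne0$. Here and below, $x_{j,t}$ and $d_{j,t}$ range over $0\le j<r$ and $1\le t\le K_j$, while $c_j$ alone ranges over $0\le j\le r$.

> **Algorithm 2.2: Trust-region method for $\mathcal F=\mathbb R^n$**
>
> **Step 0: Initialization.** The point $x_0$, the radius $\Delta_0>0$ and the tolerance $\epsilon>0$ are given. Set $r_0=0$ and $k=0$.
>
> **Step 1: Recursive step.** Compute $v_k={\rm STEP}(x_k,\Delta_k,r_k)$. Let $x_k^+$ minimize $f$ among $x_k$, $v_k$ and the probes.
>
> **Step 2: Termination.** If $\|\nabla f(v_k)\|_1\le\epsilon$, return $v_k$.
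>
> **Step 3: Acceptance and update.** If $f(x_k)-f(x_k^+)\ge\epsilon\Delta_k/104$, the iteration is *successful*: set $(x_{k+1},\Delta_{k+1},r_{k+1})=(x_k^+,\Delta_k,r_k)$. Otherwise set $(x_{k+1},\Delta_{k+1},r_{k+1})=(x_k,\Delta_k/2,r_k+1)$. Increase $k$ by one and go to Step 1.

We make three comments on these algorithms.

1. Neither algorithm uses a Lipschitz constant. A level is added whenever the radius is halved, so that $2^{r_k}\Delta_k=\Delta_0$ for all $k$.

2. Since $\sum_{j<r}T_j=2T-2$, a call to STEP uses at most $128T$ evaluations, all at feasible points. The probes and the value $f(v)$ add at most $512T$. Iteration $k$ of Algorithm 2.2 therefore uses at most
$$640\,\Delta_0/\Delta_k\tag{2.7}$$
evaluations.

3. All sets involved are boxes, so the remaining work is $O(n)$ operations per evaluation. Forming the probes requires $O(T)$ stored vectors.

## 3 Two motivating examples

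The norm of a multilinear form will always be its maximum over arguments of unit infinity norm. For a matrix this gives $\|H\|_{\infty,1}=\max_{\|s\|\le1}\|Hs\|_1$.

**A coefficient identification problem.** Let $S_1,\dots,S_n$ be the positive semidefinite element stiffness matrices of a conforming discretization of the Dirichlet Laplacian, and let $\bar S=\sum_iS_i$. Let $\alpha:\mathbb R\to[\alpha_0,1]$, with $\alpha_0>0$, have bounded derivatives up to order four. Consider

$$f(x)=\sum_{k=1}^m\big(\langle b_k,S(x)^{-1}b_0\rangle-y_k\big)^2,\qquad S(x)=\sum_{i=1}^n\alpha([x]_i)S_i.$$

For every $s$ we have $-\|s\|\bar S\preceq\sum_i[s]_iS_i\preceq\|s\|\bar S$. Hence the $p$-th derivative of $\bar S^{-1/2}S(x)\bar S^{-1/2}$ along unit directions has spectral norm at most $\sup|\alpha^{(p)}|$. The inverse of this matrix has spectral norm at most $1/\alpha_0$.

By the chain rule, the derivatives of $f$ up to order four are then bounded in terms of $\alpha$, the data $y_k$ and the numbers $\langle b_k,\bar S^{-1}b_k\rangle$. If the $b_k$ represent fixed functionals in $H^{-1}$, these bounds are the same on every mesh. The same argument applies to the convex compliance $\langle b_0,(\sum_i[x]_iS_i)^{-1}b_0\rangle$, plus a linear cost, on the box $[\alpha_0,1]^n$.

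**A function that no inner product fits.** Let $U$ be an $m\times m$ Hadamard matrix and set

$$f(y,w)=m^{-3/2}\sum_{i=1}^m[y]_i^2\,[Uw]_i.$$

Since $m^{-3/2}\|Uw\|_1\le\|w\|$, the third derivative has norm at most $6$. The Hessian therefore has norm at most $6\Delta$ on the ball of radius $\Delta$ around the origin.

When $w$ is $\Delta$ times row $i$ of $U$, the $i$-th diagonal entry of the Hessian is $2\Delta m^{-1/2}$. Any matrix $Q$ dominating all Hessians on this ball thus satisfies $\|Q\|_{\infty,1}\ge\operatorname{trace}Q\ge2\Delta\sqrt m$. One cannot reduce to the Euclidean theory by preconditioning, even within a single trust region.

## 4 Complexity theory

We assume that $f$ is twice continuously differentiable and use the following conditions, with $L_1,L_3>0$ and $L_2\ge0$.

**AS.1** $\|\nabla^2f(x)\|_{\infty,1}\le L_1$ for all $x\in\mathcal F$.

**AS.2** $\|\nabla^2f(x)-\nabla^2f(y)\|_{\infty,1}\le L_2\|x-y\|$ for all $x,y\in\mathcal F$.

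**AS.3** $\mathcal F=\mathbb R^n$, $f$ is three times differentiable, and the trilinear form $\nabla^3f(x)-\nabla^3f(y)$ has norm at most $L_3\|x-y\|$ for all $x,y$.

We write

$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

We also need Grothendieck's inequality, whose real constant is less than $2$ (see Pisier, 2012). It implies that, for every $n\times n$ matrix $G$ and all vectors $w_1,\dots,w_k$,

$$\Big|\sum_{t=1}^k\langle w_t,Gw_t\rangle\Big|\le2\|G\|_{\infty,1}\qquad\text{whenever}\quad\max_i\sum_{t=1}^k[w_t]_i^2\le1.\tag{4.1}$$

The first two lemmas concern one minimization sequence. In them we drop the index $j$, so that $\rho$, $T$, $K$, $\mathcal W$, $x_t$ and $d_t$ stand for $\rho_j$, $T_j$, $K_j$, $\mathcal W_j$, $x_{j,t}$ and $d_{j,t}$.

**Lemma 4.1** *For every $y\in\mathcal W$,*

$$\sum_{t=1}^K\langle g_t,z_t-y\rangle\le4\rho\|\beta_K\|_1=4\rho\sum_{t=1}^K\langle\gamma_t,w_t\rangle.\tag{4.2}$$

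**Proof.** The equality follows from (2.4). Since (2.3) is separable, it suffices to prove the inequality for one coordinate, and we treat all vectors as scalars. Put $b_t=\beta_t/(2\rho)$. The optimality conditions for $p_t$ and $z_t$ give

$$g_t(p_t-y)\le\tfrac12b_t\big[(y-p_{t-1})^2-(y-p_t)^2-(p_t-p_{t-1})^2\big],$$

$$g_{t-1}(z_t-p_t)\le\tfrac12b_{t-1}\big[(p_t-p_{t-1})^2-(p_t-z_t)^2\big].$$

Adding these inequalities and using $b_{t-1}\le b_t$, we obtain

$$g_t(z_t-y)\le\Big[\gamma_t(z_t-p_t)-\tfrac12b_{t-1}(z_t-p_t)^2\Big]+\tfrac12b_t\big[(y-p_{t-1})^2-(y-p_t)^2\big].$$

The first bracket vanishes if $\beta_t=0$. Otherwise, since $|z_t-p_t|\le2\rho$ and $\gamma_t^2=\beta_t^2-\beta_{t-1}^2$, it is at most

$$\frac{\gamma_t^2}{2b_t}+2\rho^2(b_t-b_{t-1})\le3\rho(\beta_t-\beta_{t-1}).$$

Summation by parts bounds the sum of the remaining terms by $2\rho^2\sum_t(b_t-b_{t-1})=\rho\beta_K$. The total is at most $4\rho\beta_K$. □

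The next lemma identifies the inequalities of convexity type on which the progress of a minimization sequence depends.

**Lemma 4.2** *Suppose that AS.1 and AS.2 hold. Let $y\in\mathcal W$ and $\sigma\ge0$ satisfy*

$$D(y,x_t)\ge-\tfrac12\sigma\|y-x_t\|^2\quad\text{and}\quad\langle d_t,\nabla^2f(x_t)d_t\rangle\ge-\sigma T\|d_t\|^2\tag{4.3}$$

*for $t=1,\dots,K$. Then*

$$f(x_K)-f(y)\le\frac{f(x_0)-f(y)}{64}+\rho^2\Big(4\sigma+\frac{L_1+L_2\rho}{T^2}\Big).\tag{4.4}$$

**Proof.** Put $a_t=T+t-1$, $s_t=x_t-x_{t-1}$ and $H_t=\nabla^2f(x_t)$. All $x_t$ lie in $\mathcal W$ and $a_ts_t=z_t-x_t$, so $\|s_t\|\le2\rho/a_t$. The definition of $D$ gives

$$\begin{aligned}(a_t+1)f(x_t)-a_tf(x_{t-1})&=f(x_t)+\langle g_t,z_t-x_t\rangle-a_tD(x_{t-1},x_t)\\&=f(y)-D(y,x_t)+\langle g_t,z_t-y\rangle-a_tD(x_{t-1},x_t).\end{aligned}$$

We sum over $t$ and use (4.2), $K=63T$ and $-D(y,x_t)\le2\sigma\rho^2$. This yields

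$$64T[f(x_K)-f(y)]\le T[f(x_0)-f(y)]+126\,\sigma T\rho^2+\sum_{t=1}^K\xi_t,\tag{4.5}$$

where $\xi_t=4\rho\langle\gamma_t,w_t\rangle-a_tD(x_{t-1},x_t)$.

By AS.2,

$$\|\gamma_t-H_ts_t\|_1\le\tfrac12L_2\|s_t\|^2,\qquad D(x_{t-1},x_t)\ge\tfrac12\langle s_t,H_ts_t\rangle-\tfrac16L_2\|s_t\|^3.$$

Since $\|w_t\|\le1$ and $d_t=a_ts_t-4\rho w_t$, it follows that

$$\begin{aligned}\xi_t&\le4\rho\langle w_t,H_ts_t\rangle-\tfrac12a_t\langle s_t,H_ts_t\rangle+\frac{10L_2\rho^3}{a_t^2}\\&=\frac{8\rho^2}{a_t}\langle w_t,H_tw_t\rangle-\frac{\langle d_t,H_td_t\rangle}{2a_t}+\frac{10L_2\rho^3}{a_t^2}.\end{aligned}\tag{4.6}$$

We sum the three terms on the last line separately.

For the first, put $G_t=H_t/a_t$. Summation by parts gives

$$\sum_{t=1}^K\langle w_t,G_tw_t\rangle=\sum_{t=1}^K\langle w_t,G_Kw_t\rangle+\sum_{k=1}^{K-1}\sum_{t=1}^k\langle w_t,(G_k-G_{k+1})w_t\rangle.$$

By (2.5), inequality (4.1) applies to each sum over $t$ on the right. Moreover, $\|G_K\|_{\infty,1}\le L_1/a_K$ and

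$$\|G_k-G_{k+1}\|_{\infty,1}\le L_1\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)+\frac{2L_2\rho}{a_{k+1}^2}.$$

As $\sum_{k\ge1}a_{k+1}^{-2}\le1/T$, the first terms of (4.6) sum to at most $16\rho^2(L_1+2L_2\rho)/T$.

For the second, (4.3), (2.5) and $\sum_t1/a_t\le1+\ln64<6$ give the bound $108\,\sigma T\rho^2$. For the third, $\sum_ta_t^{-2}\le2/T$ gives $20L_2\rho^3/T$.

The last two terms of (4.5) therefore total at most $234\,\sigma T\rho^2+(16L_1+52L_2\rho)\rho^2/T$. Dividing by $64T$ proves (4.4). □

We now restore the level index. We call a run of STEP *$\sigma$-convex* if, for all $j$ and $t$,

$$D(v,x_{j,t})\ge-\tfrac12\sigma\|v-x_{j,t}\|^2,\qquad D(c_j,v)\ge-\tfrac12\sigma\|c_j-v\|^2,\tag{4.7}$$

$$\langle d_{j,t},\nabla^2f(x_{j,t})d_{j,t}\rangle\ge-\sigma T_j\|d_{j,t}\|^2.\tag{4.8}$$

There is one inequality for each pair in (2.6). The following result takes the place of the Cauchy condition of classical trust-region theory. It relates the decrease of $f$ to the criticality of the *new* point.

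**Theorem 4.3** *Suppose that AS.1 and AS.2 hold and that the run $v={\rm STEP}(x,\Delta,r)$ is $\sigma$-convex for some $\sigma\ge0$. Then, with $T=2^r$,*

$$\chi(v)\le\frac{2\max[0,f(x)-f(v)]}{\Delta}+300\,\Delta\Big(\sigma+\frac{L_1+L_2\Delta}{T^2}\Big).\tag{4.9}$$

**Proof.** Put $g=\nabla f(c_r)$, $E=(L_1+L_2\Delta)/T^2$ and $e_j=f(c_j)-f(v)$.

If $[g]_i>0$, then $[v]_i$ equals the $i$-th lower bound of $\mathcal W_r=\mathcal F\cap\mathcal B_0\cap\dots\cap\mathcal B_r$. It therefore equals the $i$-th lower bound of one of the boxes $\mathcal F,\mathcal B_0,\dots,\mathcal B_r$, and we assign $i$ to the first such box. We do the same with upper bounds if $[g]_i<0$. Let $M_j$ be the sum of $|[g]_i|$ over the indices assigned to $\mathcal B_j,\dots,\mathcal B_r$, and let $M_{r+1}=0$.

If $i$ is assigned to $\mathcal F$, then $[g]_i[d]_i\ge0$ whenever $v+d\in\mathcal F$. Since $\|\nabla f(v)-g\|_1\le L_1\rho_r$, we deduce that

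$$\chi(v)\le M_0+L_1\rho_r.\tag{4.10}$$

Now fix $j$ and consider the product $[g]_i[c_j-v]_i$.

- It is nonnegative if $i$ is assigned to $\mathcal F$ or to $\mathcal B_k$ with $k<j$, because these boxes contain $c_j$.
- It equals $\rho_j|[g]_i|$ if $i$ is assigned to $\mathcal B_j$, whose centre is $c_j$.
- It is at least $-\rho_j|[g]_i|$ otherwise, because $v\in\mathcal B_j$.

Summing over $i$ and using (4.7), we find that

$$\rho_j(M_j-2M_{j+1})\le\langle g,c_j-v\rangle\le\langle\nabla f(v),c_j-v\rangle+L_1\rho_r\rho_j\le e_j+\tfrac12\sigma\rho_j^2+L_1\rho_r\rho_j.$$

We multiply by $2^j/\rho_j$ and sum over $j=0,\dots,r$. The left side telescopes to $M_0$. With $q_j=32^je_j/\Delta$, inequality (4.10) then gives

$$\chi(v)\le\sum_{j=0}^rq_j+\tfrac47\sigma\Delta+2^{r+1}L_1\rho_r\le\sum_{j=0}^rq_j+\sigma\Delta+2E\Delta,\tag{4.11}$$

where we used $2^r\rho_r=\Delta/T^3$.

It remains to bound the $q_j$. The point $v$ belongs to every $\mathcal W_j$, so Lemma 4.2 applies at each level $j<r$ with $y=v$. As $f(c_{j+1})\le f(x_{j,K_j})$, it gives $e_{j+1}\le e_j/64+\rho_j^2(4\sigma+4^jE)$, that is,

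$$q_{j+1}\le\tfrac12q_j+32\Delta\big(4\sigma\,8^{-j}+E\,2^{-j}\big).$$

Unrolling this recurrence and summing yields

$$\sum_{j=0}^rq_j\le2\max[0,q_0]+64\Delta\big(\tfrac{32}7\sigma+2E\big)\le2\max[0,q_0]+293\,\sigma\Delta+128\,E\Delta.$$

Together with (4.11), this proves (4.9). □

If the curvature of $f$ is bounded below, every run is $\sigma$-convex and no probes are needed. This gives our results for problems with bounds.

**Theorem 4.4** *Suppose that AS.1 and AS.2 hold.*

*(i) If $f$ is convex on $\mathcal F$ and $0<R=\|u-l\|<\infty$, then repeated calls to STEP produce $v\in\mathcal F$ with $\chi(v)\le\epsilon$ in at most*

$$512\max\Big[1,\sqrt{316\,(L_1R+L_2R^2)/\epsilon}\Big]$$

*evaluations.*

*(ii) Suppose instead that $\langle s,\nabla^2f(x)s\rangle\ge-\sigma\|s\|^2$ for all $s$ and all $x\in\mathcal F$, where $0<\sigma\le L_1$, and that $\sigma$, $L_1$ and $L_2$ are known. Then such a point is found from $x_0\in\mathcal F$ in at most*

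$$256\Big(\frac{L_1}\sigma+\frac{L_2\epsilon}{1200\,\sigma^2}\Big)^{1/2}\Big(1+\frac{4800\,\sigma\,[f(x_0)-f_{\rm low}]}{\epsilon^2}\Big)$$

*evaluations.*

**Proof.** (i) Put $\Lambda=L_1+L_2R$ and let $x_*$ minimize $f$ on $\mathcal F$. Take any $\hat x\in\mathcal F$ and let $x_0$ minimize $\langle\nabla f(\hat x),\cdot\rangle$ on $\mathcal F$. Convexity and AS.1 give $f(x_0)-f(x_*)\le\frac12L_1R^2$.

For $k\ge1$, compute $v_k={\rm STEP}(x_{k-1},R,k)$ and let $x_k$ be the point $c_1$ of this run. In each run $\mathcal W_0=\mathcal F$, so Lemma 4.2 applies at level $0$ with $y=x_*$ and $\sigma=0$. By induction,

$$f(x_k)-f(x_*)\le2\Lambda R^24^{-k}.$$

Every run is $0$-convex, and (4.9) gives $\chi(v_k)\le316\,\Lambda R\,4^{-k}$. Computing $v_1,\dots,v_k$ takes at most $256\cdot2^k$ evaluations, which proves the claim.

(ii) Put $\Delta=\epsilon/(1200\sigma)$ and let $r$ be the least integer with $4^r\ge(L_1+L_2\Delta)/\sigma$. Iterate $x_{k+1}={\rm STEP}(x_k,\Delta,r)$ until $\chi(x_{k+1})\le\epsilon$.

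Every run is $\sigma$-convex, and the last term of (4.9) is at most $\epsilon/2$. Each run except the last therefore decreases $f$ by at least $\epsilon\Delta/4=\epsilon^2/(4800\sigma)$. Each run costs at most $128\cdot2^r\le256\sqrt{(L_1+L_2\Delta)/\sigma}$ evaluations. □

For small $\epsilon$, the bound in (ii) is of order $\sqrt{\sigma L_1}\,\epsilon^{-2}$, which is the Euclidean order in Lan et al. (2023).

We now turn to unconstrained problems with no lower bound on the curvature other than AS.1. We first check that AS.2 holds automatically.

**Lemma 4.5** *AS.1 and AS.3 imply AS.2 with $L_2=\sqrt{2L_1L_3}$.*

**Proof.** For unit vectors $d,s,s'$, put $\psi(\tau)=\langle s,\nabla^2f(x+\tau d)s'\rangle$. Then $|\psi|\le L_1$ and $\psi'$ is $L_3$-Lipschitz, so that

$$|\psi(\tau)-\psi(-\tau)-2\tau\psi'(0)|\le L_3\tau^2.$$

Thus $|\psi'(0)|\le L_1/\tau+L_3\tau/2$ for all $\tau>0$. Minimizing over $\tau$ bounds the norm of $\nabla^3f(x)$ by $\sqrt{2L_1L_3}$. □

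The next lemma explains the probes. If neither of two distant points on a line gives a substantial decrease, then $f$ satisfies an approximate convexity inequality on that line, however short the segment concerned.

**Lemma 4.6** *Suppose that AS.3 holds. Let $\|d\|=1$ and $y=a+\tau d$ with $|\tau|\le2\Delta$. Assume that $f(a\pm4\Delta d)\ge f(y)-\vartheta$ for both signs and some $\vartheta\ge0$, and put*

$$\sigma_0=\frac{\vartheta}{6\Delta^2}+10L_3\Delta^2.\tag{4.12}$$

*Then $D(y,a)\ge-\frac12\sigma_0\tau^2$. If $\tau=0$, then $\langle d,\nabla^2f(a)d\rangle\ge-\sigma_0$.*

**Proof.** Put $\phi(s)=f(a+sd)$, and denote second divided differences by square brackets. We have

$$D(y,a)=\tau^2\phi[0,0,\tau],\qquad\langle d,\nabla^2f(a)d\rangle=2\phi[0,0,0].$$

It thus suffices to show that $\phi[0,0,\tau]\ge-\frac12\sigma_0$. By assumption,

$$\phi[-4\Delta,\tau,4\Delta]=\frac1{8\Delta}\Big(\frac{\phi(4\Delta)-\phi(\tau)}{4\Delta-\tau}+\frac{\phi(-4\Delta)-\phi(\tau)}{4\Delta+\tau}\Big)\ge\frac{-\vartheta}{16\Delta^2-\tau^2}\ge\frac{-\vartheta}{12\Delta^2}.$$

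Write $\phi=\pi+\omega$, where $\pi$ is the cubic Taylor polynomial of $\phi$ at $0$. A second divided difference of a cubic depends only on the sum of its nodes, so $\pi[0,0,\tau]=\pi[-4\Delta,\tau,4\Delta]$.

By AS.3, $|\omega''(s)|\le\frac12L_3s^2$. A second divided difference of $\omega$ is half the value of $\omega''$ at some point between the nodes. Hence $|\omega[0,0,\tau]|\le L_3\Delta^2$ and $|\omega[-4\Delta,\tau,4\Delta]|\le4L_3\Delta^2$. We conclude that

$$\phi[0,0,\tau]\ge-\frac{\vartheta}{12\Delta^2}-5L_3\Delta^2=-\tfrac12\sigma_0.\qquad\square$$

Combining this lemma with Theorem 4.3 removes every convexity assumption.

**Lemma 4.7** *Suppose that AS.1 and AS.3 hold. Let $v={\rm STEP}(x,\Delta,r)$ and $T=2^r$, and let $x^+$ minimize $f$ among $x$, $v$ and the probes. Then*

$$\|\nabla f(v)\|_1\le52\,\frac{f(x)-f(x^+)}\Delta+4200\,\Delta\Big(\frac{L_1}{T^2}+L_3\Delta^2\Big).\tag{4.13}$$

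**Proof.** Put $\delta=f(x)-f(x^+)\ge0$ and $L_2=\sqrt{2L_1L_3}$. Step 3 of Algorithm 2.1 ensures that $f(c_j)\le f(x)$ for all $j$. Since $\langle\nabla f(c_r),v-c_r\rangle\le0$, we also have

$$f(v)\le f(c_r)+\tfrac12L_1\rho_r^2\le f(x)+\frac{L_1\Delta^2}{2T^2}.$$

For each $y\in\{v,c_0,\dots,c_r\}$, every probe therefore has value at least $f(y)-\vartheta$, where $\vartheta=\delta+L_1\Delta^2/(2T^2)$. Let $\sigma_0$ be given by (4.12).

We apply Lemma 4.6 to the three kinds of pairs in (2.6), after normalizing their directions. Pairs with zero direction need no argument.

- For the first kind we take $y=v$, and for the second $y=c_j$. In both cases $a$ and $y$ lie in $\mathcal B_0$, so $|\tau|\le2\Delta$. This gives (4.7) with $\sigma_0$ in place of $\sigma$.
- For the third kind we take $y=a=c_j$. With Lemma 4.5 and $\|x_{j,t}-c_j\|\le\rho_j$, this gives
$$\langle d_{j,t},\nabla^2f(x_{j,t})d_{j,t}\rangle\ge-(\sigma_0+L_2\rho_j)\|d_{j,t}\|^2.$$

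Since $T_j\ge1$ and $\rho_j/T_j\le\Delta/T$, the run is $\sigma$-convex with

$$\sigma=\sigma_0+\frac{L_2\Delta}T=\frac\delta{6\Delta^2}+\frac{L_1}{12T^2}+10L_3\Delta^2+\frac{L_2\Delta}T.$$

Theorem 4.3 and $f(x)-f(v)\le\delta$ now yield

$$\|\nabla f(v)\|_1\le\frac{52\,\delta}\Delta+300\Delta\Big(\frac{13L_1}{12T^2}+10L_3\Delta^2+\frac{2L_2\Delta}T\Big).$$

Finally, $2L_2\Delta/T\le L_1/(2T^2)+4L_3\Delta^2$, and (4.13) follows. □

We can now prove the main result.

**Theorem 4.8** *Suppose that AS.1 and AS.3 hold and that $f\ge f_{\rm low}$ on $\mathbb R^n$. Put $\Gamma=L_1/\Delta_0^2+L_3$ and let $0<\epsilon\le\Gamma\Delta_0^3$. Then Algorithm 2.2 returns a point $v$ with $\|\nabla f(v)\|_1\le\epsilon$ after at most*

$$C\Delta_0\Big(\Gamma^{2/3}\,\frac{f(x_0)-f_{\rm low}}{\epsilon^{5/3}}+\frac{\Gamma^{1/3}}{\epsilon^{1/3}}\Big)\tag{4.14}$$

*evaluations, where $C$ is an absolute constant. If $\Delta_0=\sqrt{L_1/L_3}$, the first term is an absolute constant times*

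$$L_1^{1/2}L_3^{1/6}\,[f(x_0)-f_{\rm low}]\,\epsilon^{-5/3}.\tag{4.15}$$

**Proof.** Since $2^{r_k}=\Delta_0/\Delta_k$, Lemma 4.7 reads

$$\|\nabla f(v_k)\|_1\le52\,\frac{f(x_k)-f(x_k^+)}{\Delta_k}+4200\,\Gamma\Delta_k^3.\tag{4.16}$$

Suppose that iteration $k$ reaches Step 3 and is unsuccessful. The left side of (4.16) then exceeds $\epsilon$, while the first term on the right is less than $\epsilon/2$. Hence

$$\Delta_k>\Delta_*\stackrel{\rm def}=\Big(\frac\epsilon{8400\,\Gamma}\Big)^{1/3}.$$

As $\Delta_0\ge\Delta_*$, it follows that $\Delta_k\ge\Delta_*/2$ for all $k$. By (2.7), no iteration costs more than $1280\Delta_0/\Delta_*$ evaluations.

Each successful iteration decreases $f$ by at least $\epsilon\Delta_*/208$. The unsuccessful iterations and the terminating one have pairwise distinct radii of the form $2^{-r}\Delta_0$, so their costs sum to at most $2\cdot1280\Delta_0/\Delta_*$. The algorithm therefore terminates after at most

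$$\frac{1280\,\Delta_0}{\Delta_*}\Big(\frac{208\,[f(x_0)-f_{\rm low}]}{\epsilon\Delta_*}+2\Big)$$

evaluations, which gives (4.14). If $\Delta_0=\sqrt{L_1/L_3}$, then $\Gamma=2L_3$, which gives (4.15). □

For the identification problem of Section 3, this is a bound of order $\epsilon^{-5/3}$ on the number of state and adjoint solves, uniformly over all meshes.

When a sufficiently accurate coarse description of the problem is available, most evaluations can be moved to it. We use a first-order coherent model, as in Gratton et al. (2007).

**Corollary 4.9** *Let $f$ be continuously differentiable and bounded below on $\mathbb R^n$. Let $f_c$ satisfy AS.1 and AS.3, and let $\Gamma$ and $\epsilon$ be as in Theorem 4.8. Suppose that $\nabla(f-f_c)$ is Lipschitz from the infinity norm to the $\ell_1$ norm, with constant $\theta\le\Gamma^{1/3}\epsilon^{2/3}$. In Step 1 of Algorithm 2.2, replace $f$ by*

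$$h_k(y)=f_c(y)+\langle\nabla f(x_k)-\nabla f_c(x_k),y-x_k\rangle.$$

*Then (4.14) still bounds the total number of evaluations, with a larger absolute constant. The number of evaluations of $f$ and $\nabla f$ is at most an absolute constant times*

$$\Gamma^{1/3}[f(x_0)-f_{\rm low}]\,\epsilon^{-4/3}+\log(2\Gamma\Delta_0^3/\epsilon).$$

**Proof.** Lemma 4.7 does not use a lower bound on the function, so it applies to $h_k$. We have $\|\nabla f(v_k)-\nabla h_k(v_k)\|_1\le\theta\Delta_k$. Since $\|x_k^+-x_k\|\le5\Delta_k$, the decreases of $f$ and $h_k$ from $x_k$ to $x_k^+$ differ by at most $\frac{25}2\theta\Delta_k^2$.

Thus (4.16) holds with $651\,\theta\Delta_k$ added to its right side. An unsuccessful iteration must then have $\Delta_k>(\epsilon/\Gamma)^{1/3}/1400$. We count iterations as in Theorem 4.8, with this number as $\Delta_*$. Apart from $f(x_0)$, each iteration evaluates only $\nabla f(x_k)$, $\nabla f(v_k)$ and $f(x_k^+)$ on the fine problem. □

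We finally show that the orders in Theorems 4.8 and 4.4(i) cannot be improved. We use two Euclidean lower bounds for deterministic methods that start at the origin and evaluate a function $h$ and its gradient. In both, the dimension may be as large as needed, and the output counts as an evaluation point.

**(Z)** (Zhou, 2026.) Fix positive $L_1$, $L_3$ and $G$. For every sufficiently small $\epsilon$ and every method, there is a smooth $h$ with the following properties. It satisfies $h(0)-\inf h\le G$, and its first and third derivatives are $L_1$- and $L_3$-Lipschitz in the Euclidean norms. The method needs at least $cL_1^{1/2}L_3^{1/6}G\epsilon^{-5/3}$ evaluations to reach $\|\nabla h\|_2\le\epsilon$.

**(N)** (Nemirovski and Yudin, 1983.) For all $L_1,R>0$, every $k$ and every method, there is a convex quadratic $h$ with $\|\nabla^2h\|_2\le L_1$ and a minimizer of Euclidean norm at most $R$, such that $h-\min h\ge cL_1R^2/k^2$ at the first $k$ evaluation points.

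Here $c>0$ is an absolute constant. Transferring a lower bound through a linear map, as we now do, is a standard device (see Guzmán and Nemirovski, 2015).

**Theorem 4.10** *Consider deterministic methods using function values and gradients, and take the worst case over all dimensions.*

*(i) For fixed $L_1$, $L_3$ and $f(x_0)-f_{\rm low}$, and all sufficiently small $\epsilon$, an absolute constant times (4.15) evaluations are necessary under the assumptions of Theorem 4.8.*

*(ii) An absolute constant times $\sqrt{L_1/\epsilon}$ evaluations are necessary to obtain $\chi\le\epsilon$ for convex quadratics satisfying AS.1 on $[-\frac12,\frac12]^n$.*

**Proof.** Given $h$ on $\mathbb R^m$, let $n=2^m$ and index the coordinates of $x$ by the sign vectors $\zeta\in\{-1,1\}^m$. Define

$$Qx=2^{-m}\sum_\zeta[x]_\zeta\,\zeta,\qquad f(x)=h(Qx).$$

The inequalities of Bessel and Khintchine give

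$$\|Qx\|_2\le\|x\|,\qquad\|Q^Tp\|_1=2^{-m}\sum_\zeta|\langle\zeta,p\rangle|\ge\|p\|_2/\sqrt3.\tag{4.17}$$

By the first inequality, the Euclidean Lipschitz constants of $h$ are valid for $f$ in AS.1 and AS.3. Any method for $f$ defines a method for $h$, since an evaluation at $x$ can be obtained from one of $h$ at $Qx$.

By the second inequality, $\|\nabla f(x)\|_1\le\epsilon$ implies $\|\nabla h(Qx)\|_2\le\sqrt3\,\epsilon$. Part (i) now follows from (Z).

For (ii), compare support functions in the second inequality of (4.17). This shows that the image of $[-\frac12,\frac12]^n$ under $Q$ contains the Euclidean ball of radius $1/(2\sqrt3)$. If we apply (N) with this radius, then $\min_{\mathcal F}f=\min h$. Since $\mathcal F$ has diameter one, convexity gives $\chi(x)\ge f(x)-\min_{\mathcal F}f$, and (ii) follows. □

The construction can also be read in the other direction. Applying Theorem 4.8 to $h\circ Q$ gives the Euclidean evaluation bound of Carmon et al. (2017) without its logarithm, although the arithmetic cost of this reduction is exponential.

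## 5 Conclusion and perspectives

We have determined the deterministic dimension-free complexity of finding critical points in the infinity norm for two classes of problems. It is of order $\epsilon^{-5/3}$ for unconstrained nonconvex functions with Lipschitz first and third derivatives. It is of order $\epsilon^{-1/2}$ for convex functions with Lipschitz gradient and Hessian on a box of unit width. Both are the Euclidean orders, even though no inner product need fit the objective. The constants are large, and no numerical performance is claimed.

The main question left open is whether $\epsilon^{-5/3}$ can be reached for nonconvex problems with bounds. Theorem 4.3 holds for them, but Lemma 4.6 needs probes on both sides of a point, and these may be infeasible. It would also be useful to extend Corollary 4.9 to a full hierarchy of meshes.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Advances in Neural Information Processing Systems*, **31**, 2018.

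Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *International Conference on Machine Learning*, 2017.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, **28**(2), 1751–1772, 2018.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *International Conference on Machine Learning*, 2019.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, **12**, 2121–2159, 2011.

A. Ene, H. L. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI Conference on Artificial Intelligence*, 2021.

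S. Gratton, M. Mouffe, Ph. L. Toint, and M. Weber-Mendonça. A recursive trust-region method in infinity norm for bound-constrained nonlinear optimization. Report 07/01, Department of Mathematics, University of Namur, 2007.

S. Gratton and Ph. L. Toint. Adaptive regularization minimization algorithms with nonsmooth norms. *IMA Journal of Numerical Analysis*, **43**, 2023.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**(1), 1–14, 2015.

P. Joulani, A. Raj, A. György, and Cs. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *International Conference on Machine Learning*, 2020.

A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. *Advances in Neural Information Processing Systems*, **32**, 2019.

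G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, **49**(2), 237–323, 2012.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *Advances in Neural Information Processing Systems*, **26**, 2013.

S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
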